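\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{The rank of a mini-batch and why stable minima\\ of SGD are flat: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Wang and Su (2022) showed that, for over-parameterized models with square loss, the Hessian $H$ at a linearly stable minimum of stochastic gradient descent (SGD) obeys $\|H\|_F=O(\sqrt B/\eta)$. Here $B$ is the batch size and $\eta$ the learning rate. Their constant is $\mu_0^{-1/2}$, where $\mu_0$ measures the alignment of the SGD noise with the landscape, and most of their proof goes into bounding this alignment for particular models. We give a proof that skips this work. Two uses of Cauchy--Schwarz and one of the triangle inequality show that $\|H\|_F\le 2\sqrt B/\eta$ for \emph{every} model and dataset. The noise covariance never enters: the factor $\sqrt B$ appears because a mini-batch Hessian has \emph{rank at most $B$}. One more line, a streamlined form of the known argument, recovers the constant $\mu_0^{-1/2}$, so the original theorem is obtained at full strength. The same inequalities give exponential escape from sharp minima.
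\end{abstract}

\section{Introduction}

An over-parameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. SGD is observed to return flat minima \cite{keskar}, which have long been associated with good generalization \cite{hochreiter}. Dynamical stability offers a reason \cite{wu2018,ma}: SGD cannot settle at a minimum that amplifies small perturbations.

Wu, Wang and Su \cite{wws} made this quantitative. Their main result is that a linearly stable minimum has $\|H\|_F=O(\sqrt B/\eta)$, with a constant that does not grow with the model or the sample. The proof has two stages. First, \cite[Theorem 3.3]{wws} gives $\|H\|_F\le\sqrt{B/\mu_0}/\eta$ whenever a noise alignment factor stays above $\mu_0$. Second, the alignment is bounded from below. The first stage is short. The second is long, requires assumptions on the model and the data, and is replaced by experiments for nonlinear networks.

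In this paper, we reach the size-independent bound directly. We start SGD from a random perturbation whose second moment is the Hessian itself. For this start, an increase of the expected loss in the first step forces exponential growth. An update of rank $B$ cannot avoid such an increase when $\|H\|_F>2\sqrt B/\eta$.

\paragraph*{Setup.}
Consider a scalar model $f(x;\theta)$, $\theta\in\RR^p$, trained with square loss on $\{(x_i,y_i)\}_{i=1}^n$. Fix a minimum $\theta^*$ of zero loss and translate it to the origin. Put $g_i=\nabla f(x_i;\theta^*)$. The Hessian at $\theta^*$ and the loss of the linearized model are
\[
H=\frac1n\sum_{i=1}^n g_ig_i^T,\qquad L(\theta)=\frac12\theta^TH\theta .
\]
We assume $H\ne0$, since otherwise there is nothing to prove. The linearized SGD is
\begin{equation}\label{eq:sgd}
\theta_{t+1}=A_t\theta_t,\qquad A_t=I-\eta H_t,\qquad H_t=\frac1B\sum_{i\in I_t}g_ig_i^T .
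\end{equation}
Each batch $I_t$ consists of $B$ independent uniform indices, and the batches are independent of one another and of $\theta_0$. Given $\theta_t$, the noise $\xi_t=(H_t-H)\theta_t$ then has mean zero and covariance $\Sigma(\theta_t)/B$, as in \cite{wws}, where
\[
\Sigma(\theta)=\Sigma_1(\theta)-H\theta\theta^TH,\qquad
\Sigma_1(\theta)=\frac1n\sum_{i=1}^n(g_i^T\theta)^2g_ig_i^T .
\]
For $L(\theta)>0$, the alignment factor of \cite{wws} and its relaxed version are
\[
\mu(\theta)=\frac{\tr(H\Sigma(\theta))}{2L(\theta)\|H\|_F^2},\qquad
\mu_1(\theta)=\frac{\tr(H\Sigma_1(\theta))}{2L(\theta)\|H\|_F^2}.
\]

\paragraph*{Notations.}
We write $\|\cdot\|_F$ for the Frobenius norm and $\|v\|_H^2=v^THv=2L(v)$. The eigenvalues of $H$ are $\lambda_1,\dots,\lambda_p$.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We give a short, self-contained proof that linear stability implies $\|H\|_F\le2\sqrt B/\eta$ (Lemma \ref{lem:doubling} and Theorem \ref{thm:main}(a)). This is the size-independent bound of \cite{wws}, with an absolute constant and no alignment hypothesis. One argument replaces both stages of the original proof.
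\item We recover \cite[Theorem 3.3]{wws} with its exact constant in one line (Theorem \ref{thm:main}(b)). This line needs neither of the two lemmas used in \cite{wws}, but its idea is already in \cite{wws,wusu}, and we do not claim it as new.
\item The same inequalities give the escape theorem of \cite{wws} and an alignment-free version of it (Theorem \ref{thm:escape}). They also give the optimal alignment-free constant (Proposition \ref{prop:sharp}).
\end{itemize}

\subsection{Related work}

\paragraph*{Proofs through alignment.}
In \cite{wws}, alignment is proved for re-parameterized linear models with Gaussian inputs and $n=\infty$, and for random feature models. The latter proof uses Rademacher complexity, McDiarmid's inequality and kernel eigenvalue estimates. Wang and Wu \cite{wangwu} treat finite Gaussian samples and certain two-layer networks. The shortest form of the first stage that we know is the one-step lemma of Wu and Su \cite[Section 3.2]{wusu}. It expands the loss around the full-batch iterate and discards the nonnegative loss at that point. Our proof of Theorem \ref{thm:main}(b) is this argument for a quadratic loss.

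\paragraph*{Proofs through the second-moment operator.}
A second approach studies the self-adjoint map $M\mapsto\EE[A_0MA_0]$. For $B=1$, it leads to the condition $\tr(H)\le2/\eta$ of D\'efossez and Bach \cite{db} and Wu and Su \cite{wusu}, which is stronger than a Frobenius bound. For general $B$, the closest work is by Mulayoff and Michaeli \cite{mm}. Building on \cite{ma}, they find the exact mean-square stability threshold for sampling without replacement. From it they deduce the necessary condition
\[
\eta\Big((1-r)\|H\|_F^2+\frac rn\sum_{i=1}^n\|g_i\|^4\Big)\le2\tr(H),\qquad r=\frac{n-B}{B(n-1)},
\]
written here for square loss. For $1<B<n$, Jensen's inequality and AM--GM turn this into $\eta\|H\|_F\le(r(1-r))^{-1/2}$. An alignment-free bound is thus implicit in \cite{mm}, and our contribution is the short proof. Their derivation passes through $p^2\times p^2$ Kronecker matrices, a theorem on positive semidefinite top eigenvectors, and a pseudoinverse formula for the threshold. We keep only the symmetry that underlies this approach. Dexter et al.\ \cite{dexter} give another instability criterion, based on a coherence measure of the sample Hessians. For recent uses of mean-square stability in language-model training, see \cite{meterez,cai}.

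\paragraph*{Walks in graphs.}
Lemma \ref{lem:doubling} is a matrix version of the inequality $w_{s+t}^2\le w_{2s}w_{2t}$ of Dress and Gutman \cite{dg}, where $w_t$ counts the walks of length $t$ in a graph. Our other tool, the comparison of trace, rank and Frobenius norm, is also classical. No cited result is used in the proofs below.

\section{The doubling property of the expected loss}

Start \eqref{eq:sgd} from $\theta_0=g_j$, with $j$ uniform in $\{1,\dots,n\}$, and set
\[
\ell_t=\EE\|\theta_t\|_H^2=2\EE[L(\theta_t)].
\]
Since $\EE[\theta_0\theta_0^T]=H$, we have $\ell_0=\|H\|_F^2$. The same matrix now describes the perturbation and measures its effect, which lets us run the later steps of a trajectory backwards.

\begin{lemma}\label{lem:doubling}
For all $s,t\ge0$, we have $\ell_{s+t}^2\le\ell_{2s}\ell_{2t}$. In particular, if $(\ell_t)$ is bounded, then $\ell_1\le\ell_0$.
\end{lemma}

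\begin{proof}
Let $P_t=A_{t-1}\cdots A_0$, with $P_0=I$, and let $M_t=\EE[P_tHP_t^T]$. Write $P_{s+t}=QP_t$, where $Q$ is the product of the next $s$ factors. The factors are symmetric and i.i.d., so $Q^T$ is independent of $P_t$ and has the law of $P_s$. Hence
\[
\ell_{s+t}=\EE\tr\big(Q^THQ\cdot P_tHP_t^T\big)=\tr(M_sM_t),
\]
and the first claim is Cauchy--Schwarz. Taking $s=0$ gives $\ell_{2t}/\ell_0\ge(\ell_t/\ell_0)^2$. So if $\ell_1>\ell_0$, then $\ell_{2^k}\to\infty$.
\end{proof}

\section{From linear stability to flatness}

\begin{definition}[Linear stability \cite{wws}]\label{def:stable}
We call $\theta^*$ linearly stable if, for some constant $C$, the solutions of \eqref{eq:sgd} satisfy $\EE[L(\theta_t)]\le C\EE[L(\theta_0)]$ for all $t\ge0$.
\end{definition}

As usual, the requirement applies to all initial perturbations. By linearity, restricting it to small ones changes nothing. This quantifier is left implicit in \cite{wws}. Part (b) below needs stability for just one initial law with $0<\EE[L(\theta_0)]<\infty$, so it gives \cite[Theorem 3.3]{wws} under that weaker reading too.

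\subsection{The batch rank forces a size-independent flatness bound}

\begin{theorem}\label{thm:main}
Suppose that $\theta^*$ is linearly stable.
\begin{itemize}
\item[(a)] With no further assumption, $\|H\|_F\le2\sqrt B/\eta$.
\item[(b)] If $\mu(\theta)\ge\mu_0>0$ whenever $L(\theta)>0$, then also $\|H\|_F\le\sqrt{B/\mu_0}/\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $X=H^{1/2}H_0H^{1/2}$. Then $\EE\tr(X)=\ell_0$ and $\ell_1=\EE\tr(HA_0HA_0)=\EE\|H-\eta X\|_F^2$. The symmetric matrix $X$ has at most $B$ nonzero eigenvalues, so $\tr(X)\le\sqrt B\|X\|_F$ by Cauchy--Schwarz. By the triangle inequality in mean square,
\begin{equation}\label{eq:rank}
\frac{\eta\ell_0}{\sqrt B}\le\big(\EE\|\eta X\|_F^2\big)^{1/2}
\le\|H\|_F+\big(\EE\|H-\eta X\|_F^2\big)^{1/2}=\sqrt{\ell_0}+\sqrt{\ell_1}.
\end{equation}
Stability and Lemma \ref{lem:doubling} give $\ell_1\le\ell_0$. Thus $\|H\|_F=\sqrt{\ell_0}\le2\sqrt B/\eta$.

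(b) Given $\theta_t$, the iterate $\theta_{t+1}$ deviates from its mean by $-\eta\xi_t$. A second moment is at least the variance, so
\begin{equation}\label{eq:var}
\EE\|\theta_{t+1}\|_H^2\ge\eta^2\EE\|\xi_t\|_H^2=\frac{\eta^2}{B}\EE\tr(H\Sigma(\theta_t))
\ge\frac{\mu_0\eta^2\|H\|_F^2}{B}\,\EE\|\theta_t\|_H^2 .
\end{equation}
Starting from a positive value, this sequence stays bounded only if $\mu_0\eta^2\|H\|_F^2\le B$.
\end{proof}

This completes the proof of the main result. The rest of the paper is not needed for it.

\paragraph*{What has been simplified.}
The conditional statement (b) already had a short proof. Line \eqref{eq:var} dispenses with the exact loss recursion and the analysis of its full-batch factor \cite[Lemmas 3.2 and G.2]{wws}, but it is not conceptually simpler than the argument of \cite{wusu}. The gain lies in the size-independent bound. On its own, (b) gives such a bound only after $\mu_0$ has been estimated, which is the task of \cite[Section 2 and Appendices D--F]{wws}. Part (a) needs neither (b) nor those estimates. Unlike the route through \cite{mm}, it also requires no stability threshold and no computation of a mini-batch variance.

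\paragraph*{Other sampling schemes.}
The proof of (a) uses only that the $H_t$ are i.i.d., symmetric, of mean $H$ and of rank at most $B$. It therefore applies unchanged when each batch is drawn without replacement, or by unbiased importance sampling.

\subsection{Sharp minima repel SGD at a dimension-free rate}

Neither \eqref{eq:rank} nor \eqref{eq:var} used stability, so both also describe unstable minima. Part (b) of the next statement is \cite[Theorem 3.5]{wws}.

\begin{theorem}\label{thm:escape}
Let $q=\eta\|H\|_F/\sqrt B$.
\begin{itemize}
\item[(a)] If $q>2$ and $\theta_0=\varepsilon g_j$ with $\varepsilon>0$ and $j$ uniform, then $\EE[L(\theta_t)]\ge(q-1)^{2t}\EE[L(\theta_0)]$ for all even $t$.
\item[(b)] If $\mu(\theta)\ge\mu_0>0$ whenever $L(\theta)>0$, then $\EE[L(\theta_t)]\ge(\mu_0q^2)^t\EE[L(\theta_0)]$ for all $t$ and every initial law of finite expected loss.
\end{itemize}
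\end{theorem}

\begin{proof}
For (a), we may take $\varepsilon=1$. By \eqref{eq:rank}, $\ell_1/\ell_0\ge(q-1)^2$. Lemma \ref{lem:doubling} gives $\ell_2/\ell_0\ge(q-1)^4$ and $\ell_{2k}^2\le\ell_{2k-2}\ell_{2k+2}$ for $k\ge1$. By induction, every ratio $\ell_{2k+2}/\ell_{2k}$ is at least $(q-1)^4$. For (b), iterate \eqref{eq:var}.
\end{proof}

\subsection{The role of gradient uniformity}

Let $\chi_i=\|g_i\|_H^2$. These numbers have mean $\|H\|_F^2$. In \cite{wws}, alignment is traced to their uniformity, measured by $\min_i\chi_i/\|H\|_F^2$, and a single sample can destroy it. For example, let $n=2$, $g_1=e_1$ and $g_2=\varepsilon e_2$. Then
\[
\mu(e_2)\le\mu_1(e_2)=\frac{2\varepsilon^4}{1+\varepsilon^4}.
\]
Hence no pointwise lower bound on the alignment could prove Theorem \ref{thm:main}(a) in general.

Computing $\ell_1$ exactly shows that the flatness bound depends on a mean square of the $\chi_i$ rather than on their minimum. The calculation is in Appendix \ref{app:sharp}.

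\begin{proposition}\label{prop:sharp}
Let $\kappa=\frac1n\sum_i\chi_i^2/\|H\|_F^4$. Then $\kappa\ge\max\{1,\inf_\theta\mu_1(\theta)\}$, and linear stability implies
\[
\|H\|_F\le\frac1\eta\min\Big\{\frac{B}{\sqrt{(B-1)\kappa}},\ \frac{2B}{\kappa}\Big\},
\]
where the first entry is $+\infty$ if $B=1$.
\end{proposition}

This is \cite[Proposition 3.4]{wws} with $\kappa$ in place of the assumed lower bound on $\mu_1$. Since $\kappa=1$ exactly when all $\chi_i$ are equal, non-uniformity can only strengthen the bound.

\paragraph*{Tightness of the constants.}
The proposition gives $\eta\|H\|_F\le B/\sqrt{B-1}$ for $B\ge2$, and this value is attained. The bound in Theorem \ref{thm:main}(b) is attained for every $B$. The bound in Theorem \ref{thm:main}(a) is attained for $B=1$, and for every $B$ if sampling without replacement is allowed. Appendix \ref{app:examples} gives the examples.

\section{Conclusion}

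Two elementary facts account for the size-independent flatness of linearly stable minima. 1) The SGD updates are symmetric and i.i.d., so growth in the first step from a suitable start persists. 2) A mini-batch Hessian has rank at most $B$, so such growth must occur when $\|H\|_F>2\sqrt B/\eta$. Noise alignment can improve the constant, and it gives escape from every perturbation of positive loss, but the flatness bound does not require it. As in \cite{wws}, these statements concern the expected loss of the linearized dynamics. It would be interesting to know how much of the rank argument survives for the nonlinear dynamics.

\appendix

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Jensen's inequality gives $\kappa\ge1$. Suppose that $\mu_1(\theta)\ge m$ whenever $L(\theta)>0$. Then for every $\theta$,
\[
\frac1n\sum_{i=1}^n(g_i^T\theta)^2\chi_i\ge m\|H\|_F^2\|\theta\|_H^2 .
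\]
Averaging over $\theta=g_1,\dots,g_n$ gives $\frac1n\sum_i\chi_i^2\ge m\|H\|_F^4$, that is, $\kappa\ge m$.

The matrix $X$ in the proof of Theorem \ref{thm:main} is the average of $B$ independent copies of $Y=H^{1/2}g_ig_i^TH^{1/2}$, with $i$ uniform. We have $\EE[Y]=H^2$ and $\|Y\|_F=\chi_i$, so
\[
\ell_1=\EE\|H-\eta X\|_F^2
=\ell_0-2\eta\tr(H^3)+\eta^2\Big(1-\frac1B\Big)\tr(H^4)+\frac{\kappa\eta^2}{B}\|H\|_F^4 .
\]
By Lemma \ref{lem:doubling}, stability implies $\ell_1\le\ell_0$, which reads
\[
\frac{\kappa\eta^2}{B}\|H\|_F^4\le\sum_{k=1}^p\lambda_k^2\Big[2\eta\lambda_k-\Big(1-\frac1B\Big)\eta^2\lambda_k^2\Big].
\]
Each bracket is at most $2\eta\|H\|_F$. For $B\ge2$ it is also at most $B/(B-1)$, the maximum of the quadratic. Since $\sum_k\lambda_k^2=\|H\|_F^2$, the two bounds follow. \qed

\section{Examples attaining the bounds}\label{app:examples}

Let $p=n$ and $g_i=\sqrt{n\lambda}\,e_i$, so that $H=\lambda I$ and $\|H\|_F=\lambda\sqrt n$. Then $\tr(H\Sigma(\theta))=(n-1)\lambda^3\|\theta\|^2$, and therefore $\mu(\theta)\equiv1-1/n$. Moreover, $\kappa=1$ and
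\[
\EE[A_t^2]=\Big(1-2\eta\lambda+\frac{B+n-1}{B}\,\eta^2\lambda^2\Big)I .
\]
Choose $\eta\lambda=2B/(B+n-1)$. The expected loss is then constant in time, so the minimum is linearly stable, and
\[
\eta\|H\|_F=\frac{2B\sqrt n}{B+n-1}.
\]
For $n=B-1\ge1$, this equals $B/\sqrt{B-1}$. For $n=B+1$, it equals $\sqrt{B+1}=\sqrt{B/\mu_0}$ with $\mu_0=1-1/n$. For $n=B=1$, it equals $2$.

Finally, sample without replacement and take $n=B$ and $\eta\lambda=2$. Then $A_t=-I$, so the minimum is linearly stable and $\|H\|_F=2\sqrt B/\eta$.

\end{document}
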